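# Semidefinite relaxations in random linear systems – exact limits and the binary phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Gaussian equations from which box constrained $\ell_1$ optimization recovers a binary vector is known precisely. We determine it for the standard (Shor) semidefinite relaxation. For i.i.d. Gaussian matrices in the linear regime, and every limiting density $\beta\in(0,1)$ of ones, this relaxation has a sharp phase transition, located by a variational formula.

The formula comes from a general theorem on Gaussian least squares semidefinite programs with convex, coercive penalties of at most quadratic growth on principal submatrices of bounded size. Their optimal values converge to a matrix version of Gordon's bound, minimized over all matrix sizes. This also gives the limiting optimal value of the semidefinite detector for noisy binary systems, at every aspect ratio and noise level.

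For $\beta=1/2$ we show that the transition lies strictly below the $\ell_1$ value $1/2$ and strictly above the rotation symmetric scalar prediction. That prediction is therefore not exact.

**Index Terms: Semidefinite relaxation; linear systems; binary solutions; phase transitions; Gordon's inequality.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $\tilde x\in\{0,1\}^n$ be a fixed vector with $k$ ones, and let $y=A\tilde x$. We work in the linear regime $m/n\to\alpha$, $k/n\to\beta$. The binary $\ell_1$ searches for $\tilde x$ by solving
$$\min\ \textstyle\sum_i x_i\quad\text{subject to}\quad Ax=y,\quad x\in[0,1]^n. \tag{1}$$
Stojnic determined its phase transition [1], its large deviations [2], and its failure probability in finite dimensions [3]; see also [4, 5]. For $\beta=1/2$ the transition is at $\alpha=1/2$.

The aim behind these works is provable recovery, in polynomial time, from as few equations as possible. The usual next step after (1) replaces $(1,x)(1,x)^T$ by a matrix $X$ indexed by $0,\dots,n$:
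$$\min\ \textstyle\sum_{i\ge1}X_{0i}\quad\text{subject to}\quad X\succeq0,\quad X_{00}=1,\quad X_{ii}=X_{0i},\quad [-y,\,A]\,X=0. \tag{2}$$
We call (2) the *binary SDP*. It *recovers* $\tilde x$ if $(1,\tilde x)(1,\tilde x)^T$ is its only solution.

Relaxations of this kind were proposed for binary compressed sensing in [6]. They have long been used for noisy binary systems, where approximation guarantees and high signal-to-noise results are available [7, 8]. To our knowledge, neither the phase transition of (2) nor the limiting value of its noisy version was known.

For linear relaxations, such questions are answered by Gordon's inequality [9], which is tight under convexity [10, 11]; the box relaxation is treated in [12]. That inequality concerns one unknown vector, whereas a factorization of $X$ involves unboundedly many. Montanari and Sen [13] found the limit of a related SDP in a regime where it equals a spectral bound. Beyond that regime, Javanmard, Montanari and Ricci-Tersenghi [14] gave nonrigorous predictions for synchronization problems. Their ansatz has one distinguished direction and is rotation symmetric in all the others.

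Our answer uses the following quantity. For a random vector $v\in\mathbb R^r$, coupled in any way with a standard normal $g\in\mathbb R^r$, and for $\Delta\ge0$, set
$$D_{\alpha,\Delta}(v,g)=\Big\|\sqrt\alpha\,\big(\mathbb E vv^T+\operatorname{diag}(\Delta,0,\dots,0)\big)^{1/2}-\mathbb E vg^T\Big\|_F^2. \tag{3}$$
For $r=1$ this is the expression in Gordon's bound. Theorem 1 shows that minimizing over all $r$ gives the exact limit for a class of penalized semidefinite programs.

Now let $s=-1$ with probability $\beta$ and $s=1$ otherwise. Define
$$\mathcal V(\alpha,\beta)=\inf D_{\alpha,0}\big((z,|z|^2),g\big),\qquad \alpha_{sdp}(\beta)=\sup\{\alpha:\mathcal V(\alpha,\beta)=0\}. \tag{4}$$
The infimum is over all $r$ and all joint laws of $(s,z,g)$ with $z\in L^4(\mathbb R^r)$, $\mathbb E|z|^2=1$, $\mathbb E s|z|^2\le0$, and $g\in\mathbb R^{r+1}$ standard normal and independent of $s$. Theorem 2 shows that $\alpha_{sdp}(\beta)$ is the phase transition of (2). Theorem 3 shows that, for $\beta=1/2$, the analogue of the ansatz of [14] gives a strictly smaller number.

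Two earlier ideas enter the proof. We reveal the matrix adaptively, as in Bolthausen's conditioning technique [15]. We then apply a Gaussian comparison to the unrevealed part, as Celentano [16] does after message passing. The main new step, Lemmas 1 and 2, shows that the circular dependence between $v$ and $g$ allowed in (3) gives no advantage over an adaptive construction.

The presentation has two main parts. Section 2 treats general programs and Section 3 treats the binary SDP. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. Thus $\|x\|^2=|x|^2/n$ on $\mathbb R^n$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 General semidefinite programs

Give the coordinates deterministic labels $s_1,\dots,s_n$ from a finite set. Assume that their empirical law converges to the law of a variable $s$ with full support.

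Fix $d\ge1$ and functions $\varphi_1,\dots,\varphi_J$ of $d$ labels and of a point $\mathbf t=(w,T)$. Here $w\in\mathbb R^d$ and $T$ is a symmetric matrix indexed by $0,\dots,d$. We assume, for some $c,C>0$:

**(H)** Each $\varphi_j$ is convex in $\mathbf t$ and satisfies $|\varphi_j|\le C(1+|\mathbf t|^2)$. Moreover, $\sum_j\varphi_j\ge c(w_1^2+T_{11}^2)-C$ whenever $T\succeq0$ and $T_{00}=1$.

A *configuration* on a probability space carrying a label is a pair $w\in L^2$, $u\in L^4(\mathbb R^r)$, with $r$ arbitrary. For independent points $\omega_1,\dots,\omega_d$, let $\mathbf t$ consist of the values $w(\omega_a)$ and the Gram matrix of $(1,0,\dots,0),u(\omega_1),\dots,u(\omega_d)$. Put
$$\Phi(w,u)=\max_j\ \mathbb E\,\varphi_j\big(\mathbf t,s(\omega_1),\dots,s(\omega_d)\big).$$

On $\{1,\dots,n\}$ with the uniform measure, $\Phi$ depends on $u$ only through the Gram matrix $X$ of $(1,0,\dots,0),u(1),\dots,u(n)$. Every $X\succeq0$ with $X_{00}=1$ arises in this way. Thus $\Phi$ can penalize violations of diagonal constraints, entrywise nonnegativity or triangle inequalities.

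Let $a_0$ be an additional standard normal column and let $\bar A=[\sqrt{n\Delta}\,a_0,\,A]$. We compare
$$V_n=\min_{w\in\mathbb R^n,\ X\succeq0,\ X_{00}=1}\Big\{\frac{|Aw|^2+\operatorname{tr}(\bar AX\bar A^T)}{n^2}+\Phi(w,X)\Big\} \tag{5}$$
with
$$V=\inf\big\{D_{\alpha,\Delta}((u,w),g)+\Phi(w,u)\big\}. \tag{6}$$
The infimum in (6) is over all configurations with label $s$, coupled with a standard normal $g$ that is independent of $s$. The variable $w$ may be omitted from (H), (5) and (6), with the same proof.

We use two known inequalities. The first is Gordon's [9], in the form of [11], applied to $|v|^2=\max_\lambda(2\lambda\cdot v-|\lambda|^2)$. Let $S$ be compact, $F$ continuous and $P$ linear. Let the matrix $\Gamma$ and the vectors $g,h$ have independent standard normal entries. Then
$$\mathbb P\Big(\min_S\{F(x)+|\Gamma Px|^2\}<c\Big)\le2\,\mathbb P\Big(\min_S\{F(x)+(|h||Px|-g\cdot Px)_+^2\}\le c\Big). \tag{7}$$
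The second says that $T\mapsto(T^*T)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [17]. Together with Bessel's inequality it gives
$$\big|D_{\alpha,\Delta}(v,g)^{1/2}-D_{\alpha,\Delta}(v',g)^{1/2}\big|\le(\sqrt{2\alpha}+1)\|v-v'\|. \tag{8}$$

### 2.1 A limiting operator and its dual variables

Let $\Omega$ carry $s$ and independent standard normals $g_1,g_2,\dots$. Let $\mathcal F_t$ be generated by $s,g_1,\dots,g_t$. Put $H=L^2(\Omega)\oplus\mathbb Re_1$, where the extra unit vector $e_1$ represents the noise column.

Normalized products of a label indicator and Hermite polynomials form an orthonormal basis of $L^2(\Omega)$, and their span is dense in $L^4$. List them as $e_2,e_3,\dots$ so that
$$e_j\ \text{is a function of }s,g_1,\dots,g_{j-1}.$$
To do so, fix any enumeration and at each step take the first unused element that is allowed.

Define an isometry $G:H\to H$ by $Ge_j=g_j$. The variables $Gx$, $x\in H$, are jointly Gaussian and independent of $s$. Set
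$$\mathcal A=\sqrt\alpha\,I-G^*,\qquad\text{so that}\qquad\|\mathcal Ax\|^2=\sum_j\langle\sqrt\alpha\,e_j-g_j,x\rangle^2 .$$
Write $\hat u_1=u_1+\sqrt\Delta\,e_1$ and $\hat u_a=u_a$ for $a\ge2$. For configurations on $\Omega$ define
$$\operatorname{cost}(w,u)=\|\mathcal Aw\|^2+\sum_a\|\mathcal A\hat u_a\|^2,\qquad V_\Omega=\inf\{\operatorname{cost}+\Phi\}.$$
By (H), $V_\Omega$ is finite.

This problem is convex in the following sense. Given configurations $(w,u)$, $(w',u')$ and $\lambda\in[0,1]$, take $\lambda w+(1-\lambda)w'$ and the vector
$$\Big(\lambda u_1+(1-\lambda)u_1',\ \sqrt{\lambda(1-\lambda)}\,(u_1-u_1'),\ \sqrt\lambda\,u_{\ge2},\ \sqrt{1-\lambda}\,u'_{\ge2}\Big).$$
Its $\mathbf t$ is the convex combination of the two given ones, and its cost is at most the convex combination of their costs.

By the minimax theorem, we may therefore replace $\Phi$ by $\mathbb E\varphi$, for a suitable convex combination $\varphi$ of the $\varphi_j$, without changing $V_\Omega$. The functional $\mathbf t\mapsto\mathbb E\varphi$ is convex and continuous on $L^2(\Omega^d)$. Its conjugate is $Y\mapsto\mathbb E\varphi^*(Y)$ [18]. Fenchel duality gives $Y\in L^2(\Omega^d)$ such that every configuration on $\Omega$ satisfies
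$$\operatorname{cost}+\mathbb E\,Y\cdot\mathbf t-\mathbb E\varphi^*(Y)\ge V_\Omega .$$

Integrating out unused points, we can write
$$\mathbb E\,Y\cdot\mathbf t=c_0+\mathbb E qw+\mathbb E pu_1+\sum_ah(u_a),\qquad h(x)=\mathbb E\rho x^2+\langle x,Kx\rangle,$$
with $p,q,\rho\in L^2(\Omega)$ and a kernel $K\in L^2(\Omega^2)$. Put
$$b_1=\inf_{w\in L^2}\{\|\mathcal Aw\|^2+\mathbb E qw\},\qquad b_2=\inf_{x\in L^4}\{\|\mathcal A(x+\sqrt\Delta e_1)\|^2+\mathbb E px+h(x)\}.$$
Both are finite, and
$$c_0+b_1+b_2-\mathbb E\varphi^*(Y)\ge V_\Omega. \tag{9}$$
Replacing $x$ by large multiples of itself in $b_2$ also gives
$$\|\mathcal Ax\|^2+h(x)\ge0\qquad\text{for all }x\in L^4(\Omega). \tag{10}$$

### 2.2 Comparing $V_\Omega$ and $V$

On $\Omega$, the element $e_j$ does not depend on its own Gaussian $g_j$. No such restriction is present in (6). We split each variable in (6) into a conditional mean on $\Omega$ and a fluctuation, and treat the two parts separately.

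#### 2.2.1 Fluctuations

**Lemma 1.** Every nonnegative $\sigma\in L^4(\Omega)$ satisfies $(\sqrt\alpha\|\sigma\|-\mathbb E\sigma)_+^2+\mathbb E\rho\sigma^2\ge0$.

*Proof.* By density and scaling, assume that $\sigma$ is bounded, $\mathcal F_t$-measurable and of norm one. If $\mathbb E\sigma>\sqrt\alpha$, multiply $\sigma$ by a sign depending on $g_{t+1}$, chosen so that the mean becomes $\sqrt\alpha$. It then suffices to prove $(\sqrt\alpha-\mathbb E\sigma)^2+\mathbb E\rho\sigma^2\ge0$ for signed $\sigma$.

For $L>t+1$, put
$$\gamma_1=g_L,\qquad x_i=\sigma\gamma_i,\qquad\gamma_{i+1}=Gx_i .$$
If $\gamma_i$ lies in the closed span of $g_L,g_{L+1},\dots$, then $x_i\perp e_1,\dots,e_L$. Hence $\gamma_{i+1}$ lies in the closed span of $g_{L+1},g_{L+2},\dots$.

It follows that $\gamma_1\perp\gamma_i$ for $i\ge2$, and that $\langle\gamma_{i+1},\gamma_{j+1}\rangle=\langle x_i,x_j\rangle=\langle\gamma_i,\gamma_j\rangle$. So the $\gamma_i$ are i.i.d. standard normal and independent of $\mathcal F_{L-1}$. Consequently
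$$G^*x_{i+1}=(\mathbb E\sigma)\,G^*\gamma_{i+1}=(\mathbb E\sigma)\,x_i .$$
For $x=L^{-1/2}\sum_{i=2}^{L+1}x_i$ we obtain
$$\mathcal Ax=(\sqrt\alpha-\mathbb E\sigma)x-(\mathbb E\sigma)L^{-1/2}(x_1-x_{L+1}).$$

The vector $x$ is $\sigma$ times a standard normal independent of $\mathcal F_{L-1}$. As $L\to\infty$, we therefore have $\mathbb E\rho x^2\to\mathbb E\rho\sigma^2$ and $x\to0$ weakly. Since $K$ is compact, $\langle x,Kx\rangle\to0$. Now apply (10). ∎

#### 2.2.2 Conditional means

A *frame* on a probability space carrying $s$ consists of orthonormal $f_1,\dots,f_r\in L^2\oplus\mathbb Re_1$ and a standard normal $\gamma\in\mathbb R^r$ independent of $s$. For $x=a\cdot f$, with $a\in\mathbb R^r$, set
$$\delta(x)=\big|\sqrt\alpha\,a-\langle x,\gamma\rangle\big|^2 .$$
The frame is *$t$-ordered* if $f_j=e_j(s,\gamma_1,\dots,\gamma_{j-1})$ for $j\le t$.

Any tuple $\hat v$ with Gram matrix $Q$ can be written as $Q^{1/2}f$ with $f$ orthonormal, after enlarging the space if necessary. For $\hat v=(\hat u,w)$ this gives
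$$D_{\alpha,\Delta}((u,w),\gamma)=\delta(w)+\sum_a\delta(\hat u_a). \tag{11}$$
Below, conditional expectations leave the $e_1$ component unchanged.

**Lemma 2.** Every frame can be realized on a product $\Omega\times\Omega'$, with the label of $\Omega$ and the same joint law of $(s,\gamma,f)$, so that the following holds. For each $x$ in its span, with $\bar x=\mathbb E[x\mid\Omega]$ and $\sigma^2=\operatorname{Var}(x\mid\Omega)$,
$$\delta(x)\ge\|\mathcal A\bar x\|^2+(\sqrt\alpha\|\sigma\|-\mathbb E\sigma)_+^2 .$$
If the frame is $t$-ordered, then $\gamma_j=g_j$ for $j\le t$.

*Proof.* Write $f=F(s,\gamma,U)$ with $U$ independent of $(s,\gamma)$. Let $\Omega'$ carry $U$ and an independent standard normal $g'\in\mathbb R^r$. Define $\mu^l\in H^r$, with Gram matrices $Q_l$, by
$$\mu^0=0,\qquad\mu^{l+1}=\mathbb E\big[F\big(s,G\mu^l+(I-Q_l)^{1/2}g',U\big)\mid\Omega\big].$$

We claim that $Q_l\preceq I$ and that coordinates of distinct increments $\mu^{i+1}-\mu^i$ are orthogonal. Suppose this holds up to $\mu^l$, and let $\gamma^l=G\mu^l+(I-Q_l)^{1/2}g'$. Then $G\mu^0,\dots,G\mu^l,\gamma^l$ is a Gaussian sequence with independent increments, and it is independent of $s$. Hence
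$$\mu^{i+1}=\mathbb E\big[F(s,\gamma^l,U)\mid s,G\mu^0,\dots,G\mu^i\big]\qquad(i\le l). \tag{12}$$
So $\mu^1,\dots,\mu^{l+1}$ is a martingale closed by an orthonormal tuple. This proves the claim up to $\mu^{l+1}$.

Thus $\mu^l$ converges to some $\mu\in H^r$, with Gram matrix $Q\preceq I$. Put
$$\gamma=G\mu+(I-Q)^{1/2}g',\qquad f=F(s,\gamma,U).$$
Identity (12) holds with $\gamma$ in place of $\gamma^l$, for every $i$. Since $\mathbb E[f\mid\Omega]$ is a function of $(s,G\mu)$, martingale convergence gives $\mathbb E[f\mid\Omega]=\mu$. In the $t$-ordered case, induction on $j\le t$ gives $\mu_j=e_j$, hence $Q_{jj}=1$ and $\gamma_j=g_j$.

Let $x=a\cdot f$, $b=\langle x,\gamma\rangle$ and $c=\sqrt\alpha a-b$. Gaussian regression on $\gamma$ gives
$$\langle x,G\xi\rangle=b\cdot\langle\mu,\xi\rangle\quad(\xi\in H),\qquad\langle x,g'\rangle=(I-Q)^{1/2}b .$$
The first identity says $G^*\bar x=b\cdot\mu$. Since $\bar x=a\cdot\mu$, we get $\|\mathcal A\bar x\|^2=c^TQc$.

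The second identity and Bessel's inequality, applied conditionally on $\Omega$, give $|(I-Q)^{1/2}b|\le\mathbb E\sigma$. Also $|(I-Q)^{1/2}a|^2=\|x\|^2-\|\bar x\|^2=\|\sigma\|^2$. The result follows from $\delta(x)=c^TQc+|(I-Q)^{1/2}c|^2$. ∎

On the product space, $h(x)=h(\bar x)+\mathbb E\rho\sigma^2$. The two lemmas therefore give
$$\delta(w)+\mathbb E qw\ge b_1,\qquad\delta(x+\sqrt\Delta e_1)+\mathbb E px+h(x)\ge b_2,\qquad\delta(x)+h(x)\ge0, \tag{13}$$
for $w\in L^2$ and $x\in L^4$, whenever the argument of $\delta$ lies in the span of the frame.

Add these inequalities over the coordinates of a configuration. Using (11), (9) and $\Phi\ge\mathbb E\,Y\cdot\mathbf t-\mathbb E\varphi^*(Y)$, we obtain $V\ge V_\Omega$.

Conversely, for a configuration on $\Omega$, write $(\hat u,w)=Q^{1/2}f$ and take $\gamma=Gf$. Then $\delta(x)=\sum_j\langle\mathcal Ax,f_j\rangle^2\le\|\mathcal Ax\|^2$. Hence
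$$V=V_\Omega. \tag{14}$$

### 2.3 Passing to finite dimensions

Let $H_n=\mathbb R^n\oplus\mathbb Re_1$ and $A_n(x+x_0e_1)=(Ax+\sqrt n\,x_0a_0)/n$. In any orthonormal basis of $H_n$, this map has i.i.d. $N(0,1/n)$ entries. The quadratic part of (5) equals $|A_nw|^2+\sum_a|A_n\hat u_a|^2$.

Rotate the rows so that $A_ne_1$ points along the first axis. The restriction of $A_n$ to $e_1^\perp$ is independent of this rotation, so it remains Gaussian. Write its first row as $-\langle\mathbf g_1,\cdot\rangle$, where $\mathbf g_1\in\mathbb R^n$ is standard normal.

Next, evaluate $e_2$ coordinatewise at $(s_i,\mathbf g_{1i})$ to obtain $\mathbf e_2$. Orthonormalize it against $\mathbf e_1=e_1$ and repeat the step with the remaining rows. A row that is defined only on a subspace is completed with independent Gaussians.

Fix $t$. After $t$ steps we have independent standard normal vectors $\mathbf g_1,\dots,\mathbf g_t$. The law of large numbers and the relations $\langle g_j,e_l\rangle=0$ for $l\le j$ give
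$$|A_nx|^2=\sum_{j\le t}\langle\sqrt\alpha\,\mathbf e_j-\mathbf g_j,x\rangle^2+|\tilde APx|^2+o(1)\|x\|^2, \tag{15}$$
uniformly in $x\in H_n$, in probability. Here $P$ projects onto the orthogonal complement of $\mathbf e_1,\dots,\mathbf e_t$. The matrix $\tilde A$ has $m-t$ rows and i.i.d. $N(0,1/n)$ entries, and it is independent of the $\mathbf g_j$.

#### 2.3.1 Upper bound

By density, $V_\Omega$ is approached by configurations for which $w$ and all $\hat u_a$ lie in the span of $e_1,\dots,e_t$, for some $t$. Evaluate such a configuration coordinatewise. The term containing $\tilde A$ in (15) vanishes. The remaining terms and $\Phi$ converge by the law of large numbers. Hence, for each $\varepsilon>0$, w.h.p. $V_n\le V_\Omega+\varepsilon$.

#### 2.3.2 Lower bound

By the upper bound and (H), there is a constant $R$ such that w.h.p. a minimizer of (5) satisfies $\frac1n\sum_i(w_i^2+X_{ii}^2)\le R$.

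Fix $\varepsilon>0$. Choose $t$ and a finite partition of the values of $(s,g_1,\dots,g_t)$ into boxes, each with a single label. Let $Y'$ be the conditional expectation of $Y$ on the product partition, and let $q',p',h'$ be the coefficients obtained from $Y'$. For large $t$ and a fine enough partition, $\|Y-Y'\|$ is so small that
$$|\mathbb E(q-q')w|\le\varepsilon(1+\mathbb Ew^2),\qquad|\mathbb E(p-p')x+h(x)-h'(x)|\le\varepsilon(1+\mathbb Ex^4) \tag{16}$$
on every extension of $\Omega$. By Jensen's inequality, $\mathbb E\varphi^*(Y')\le\mathbb E\varphi^*(Y)$.

Evaluate $Y'$ at the points $(s_i,\mathbf g_{1i},\dots,\mathbf g_{ti})$ and use $\varphi\ge Y'\cdot\mathbf t-\varphi^*(Y')$ in (5). The resulting lower bound is affine in $X$.

The minimizer $X$ is the second moment matrix of $(1,x)$ for a Gaussian vector $x$, whose fourth moments are at most $3X_{ii}^2$. We may therefore pass to single vectors and add a small quartic term. With $\mathbb E_n$ denoting the average over coordinates,
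$$V_n\ge c_0+b_{1,n}+b_{2,n}-\mathbb E\varphi^*(Y)-3\varepsilon R-o(1), \tag{17}$$
where
$$b_{1,n}=\min_w\{|A_nw|^2+\mathbb E_nq'w+\varepsilon\mathbb E_nw^2\},$$
$$b_{2,n}=\min_x\{|A_n\hat x|^2+\mathbb E_np'x+h'(x)+\varepsilon\mathbb E_nx^4\},\qquad\hat x=x+\sqrt\Delta e_1 .$$

We show that w.h.p. $b_{2,n}\ge b_2-2\varepsilon$. The coefficients of $p'$ and $h'$ are bounded, so it suffices to consider $\mathbb E_nx^4\le C_\varepsilon$. Use (15), and apply (7) to $\tilde A$ conditionally on $\mathbf g_1,\dots,\mathbf g_t$. Up to a uniform $o(1)$, this replaces $|A_n\hat x|^2$ by
$$\sum_{j\le t}\langle\sqrt\alpha\,\mathbf e_j-\mathbf g_j,\hat x\rangle^2+\big(\sqrt\alpha\|P\hat x\|-\langle\mathbf g_{t+1},x\rangle\big)_+^2, \tag{18}$$
with a fresh standard normal $\mathbf g_{t+1}$.

The empirical law of $(s_i,\mathbf g_{1i},\dots,\mathbf g_{t+1,i})$ converges, with all moments, to the law of $(s,g_1,\dots,g_{t+1})$. Couple the two laws so that the boxes agree with probability $1-o(1)$, and so that the variables $g_j,e_j$ in (18) are $o(1)$-close to their empirical versions in $L^2$. The coupling turns each $x\in\mathbb R^n$ into a random variable jointly distributed with $(s,g_1,\dots,g_{t+1})$. It changes the objective by $o(1)$, uniformly on $\mathbb E_nx^4\le C_\varepsilon$.

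If the last bracket in (18) is now negative, mix $g_{t+1}$ with an independent standard normal so that the bracket becomes zero. Then (18) equals $\delta(\hat x)$ for the $t$-ordered frame
$$e_1,\dots,e_t,\ P\hat x/\|P\hat x\| .$$
If $P\hat x=0$, the last element can be any unit vector orthogonal to the others.

Realize this frame by Lemma 2. The terms with $p'$ and $h'$ are unchanged, because $s,g_1,\dots,g_t$ are preserved. By (13) and (16), the objective is at least $b_2-\varepsilon$. This proves the claim.

The same argument, on $\mathbb E_nw^2\le C_\varepsilon$, gives $b_{1,n}\ge b_1-2\varepsilon$ w.h.p. By (17) and (9), w.h.p. $V_n\ge V_\Omega-(3R+5)\varepsilon$. In view of (14), we have proved the following.

**Theorem 1** (Exact limit of the semidefinite program). *Let $A$ and $a_0$ have i.i.d. standard normal entries, let $m/n\to\alpha\in(0,\infty)$, and let $\Delta\ge0$. Let the labels be as above and assume (H). Then the value $V_n$ in (5) converges in probability to the value $V$ in (6).*

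### 2.4 Noisy binary systems

Let $\tilde x\in\{\pm1\}^n$ and $y=A\tilde x-\sqrt{n\Delta}\,a_0$. The semidefinite detector of [7, 8] has the value
$$W_n=\min\big\{n^{-2}\operatorname{tr}([-y,A]X[-y,A]^T):\ X\succeq0,\ X_{ii}=1\ (0\le i\le n)\big\}.$$

By symmetry, take $\tilde x$ to be the all-ones vector. Factor $X$ as the Gram matrix of $\iota=(1,0,\dots,0)$ and vectors $\iota+u(i)$. Replace the constraints $|\iota+u(i)|=1$ by the penalty $\Lambda\,\mathbb E_n(|u|^2+2u_1)^2$. This penalty satisfies (H), with $w$ omitted.

Normalizing the vectors $\iota+u$ moves a near minimizer by $O(\Lambda^{-1/2})$ in $L^2$. The operator norm of $A_n$ is bounded w.h.p., and (8) holds. So the penalized and constrained values differ by $O(\Lambda^{-1/2})$, both for finite $n$ and in (6). Letting $\Lambda\to\infty$ gives the following.

**Corollary.** *For every $\alpha>0$ and $\Delta\ge0$, $W_n$ converges in probability to $\inf D_{\alpha,\Delta}(v-\iota,g)$. The infimum is over all $r$ and all random unit vectors $v\in\mathbb R^r$ coupled with a standard normal $g\in\mathbb R^r$.*

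## 3 Binary SDP

We return to (2). Put $s_i=1-2\tilde x_i$ and $B=A\operatorname{diag}(s)$, which is again standard normal. The substitution $x=\tilde x+\operatorname{diag}(s)z$ turns (2) into
$$\min\ k+s\cdot w\quad\text{subject to}\quad Z\succeq ww^T,\quad\operatorname{diag}Z=w,\quad BZ=0,\quad Bw=0 .$$
The point $Z=0$ corresponds to $\tilde x$. If recovery fails, there is therefore a $Z$ with
$$Z\succeq0,\quad Z\ne0,\quad BZ=0,\quad B\operatorname{diag}Z=0,\quad s\cdot\operatorname{diag}Z\le0. \tag{19}$$

Call a solution of (19) *strict* if $Z$ is positive definite on $\ker B$ and the last inequality is strict. For a strict solution, $w=\operatorname{diag}Z$ satisfies $Z\succeq\varepsilon ww^T$ for small $\varepsilon>0$. Then $(\varepsilon w,\varepsilon Z)$ is feasible, and the value of (2) is below $k$.

We apply Theorem 1 to $B$ with $\Delta=0$, $d=1$ and
$$\Phi=\max\big\{\mathbb E(w-|u|^2)^2,\ \mathbb Ew^2-R,\ \mathbb Ew-1,\ 1-\mathbb Ew,\ \mathbb Esw\big\}. \tag{20}$$
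This functional is nonnegative and satisfies (H).

We also use Kashin's theorem [19]. For each $\theta<1$ there is $C_\theta$ such that, w.h.p., a uniformly random subspace of $\mathbb R^n$ of dimension at most $\theta n$ satisfies $\|x\|\le C_\theta\,\mathbb E_n|x|$ for all its elements.

### 3.1 Above the transition

Let $\alpha\in(0,1)$, and suppose that recovery fails with probability bounded away from zero along a subsequence. Normalize a solution of (19) so that $w=\operatorname{diag}Z$ has mean one. Kashin's theorem for $\ker B$ gives $\|w\|^2\le R$ for a constant $R$. The pair $w$, $X=\operatorname{diag}(1,Z)$ then has value zero in (5). By Theorem 1, $V=0$.

Take configurations $(w,u)$ whose value in (6) tends to zero. Multiply $u$ by label dependent constants $1+o(1)$ to obtain $z$ with $\mathbb E|z|^2=1$ and $\mathbb Es|z|^2\le0$. Then $(z,|z|^2)-(u,w)\to0$ in $L^2$. By (8), $\mathcal V(\alpha,\beta)=0$, so $\alpha\le\alpha_{sdp}(\beta)$.

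### 3.2 Below the transition

Let $0<\alpha<\alpha_{sdp}(\beta)$, and choose $\alpha'>\alpha$ with $\mathcal V(\alpha',\beta)=0$. Append independent rows to $B$ to obtain a matrix $B^+$ with $\lfloor\alpha'n\rfloor$ rows. Theorem 1 will give approximate solutions for $B^+$. The extra rows will let us deduce a strict solution for $B$.

#### 3.2.1 Approximate solutions

Along a minimizing sequence in (4), the row of (3) that belongs to $w=|z|^2$ gives
$$\sqrt{\alpha'}\,\|w\|\le\mathbb Ew\gamma+o(1), \tag{21}$$
where $\gamma$ is the component of $g$ in the direction of $\mathbb Ewg$. For every $L\ge0$ we have $\mathbb Ew\gamma\le L+\|(\gamma-L)_+\|\|w\|$. Taking $L=0$ shows that $\alpha'\le1/2$. Taking $L$ large shows that $\|w\|$ stays bounded.

So $V=0$ at $\alpha'$ if $R$ in (20) is large. By Theorem 1, w.h.p. there are $w$ and $Z=UU^T$ with
$$|B^+w|+\|B^+U\|_F=o(n),\quad\|w-\operatorname{diag}Z\|=o(1),\quad\mathbb E_nw=1+o(1),\quad\mathbb E_nsw\le o(1). \tag{22}$$

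We may in addition assume that $B^+U=0$. To see this, let $W$ have its columns in the row space of $B^+$, and let $\xi$ be standard normal. Kashin's theorem gives, for the rows $W_i$,
$$\sum_i|W_i|\ge\mathbb E_\xi\sum_i|W_i\cdot\xi|\ge c\sqrt n\,\mathbb E_\xi|W\xi|\ge c'\sqrt n\,\|W\|_F .$$
The least singular value of $B^+$ is of order $\sqrt n$. By duality, there is thus a matrix $E$ with $B^+E=B^+U$ and $\max_i|E_i|\le C\|B^+U\|_F/n=o(1)$. Replacing $U$ by $U-E$ preserves (22).

#### 3.2.2 Small eigenvalues of dual certificates

**Lemma 3.** For each $\eta>0$ there is $c_1>0$ such that w.h.p. the following holds for all $\rho=B^T\lambda+\tau s$ with $|\lambda|^2+\tau^2=1$. The compression of $\operatorname{diag}(\rho)$ to $\ker B$ has at most $6\eta n$ eigenvalues in $[-c_1,c_1]$.

*Proof.* We may assume that $\eta$ is small. W.h.p. the operator norm of $[B^T,s]$ is at most $3\sqrt n$, so $\|\rho\|\le3$.

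*Few entries of $\rho$ are small.* For fixed $(\lambda,\tau)$ the entries are independent, and $\mathbb P(|\rho_i|\le2c)\le Cc$ for $c\le1/4$. Take a net of the unit sphere with mesh $c\sqrt{\eta/18}$. Moving to the nearest net point changes at most $\eta n/2$ entries by more than $c$. So, up to $o(1)$, the probability that some $\rho$ has more than $m+\eta n$ entries in $[-c,c]$ is at most
$$\big(C/(c\sqrt\eta)\big)^{m+1}\,2^n\,(Cc)^{m+\eta n/2}.$$
This tends to zero for a small $c$, which we now fix.

Set to zero the at most $\eta n$ entries of $\rho$ exceeding $3/\sqrt\eta$ in modulus, and round the others to multiples of $1/n$. This leaves at most $(C_\eta n)^n$ possible vectors $\rho'$. Each has at least $N-2\eta n$ entries of modulus at least $c/2$, where $N=n-m$.

*A fixed $\rho'$.* Represent $\ker B$ as the range of a standard normal $n\times N$ matrix $\Gamma$. Suppose that the empirical law of $\rho'$ converges to $\pi$. By the Marchenko–Pastur theorem [20], the spectral law of $\Gamma^T\operatorname{diag}(\rho')\Gamma/N$ converges to a law whose Stieltjes transform $S$ satisfies
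$$1+\zeta S(\zeta)=\frac1{1-\alpha}\int\frac{xS(\zeta)}{1+xS(\zeta)}\,d\pi(x).$$
If this law has an atom $a>0$ at zero, then letting $\zeta\to0$ along the imaginary axis gives $1-a=\pi(x\ne0)/(1-\alpha)$. Hence $a\le2\eta/(1-\alpha)$.

By passing to subsequences, we conclude that there is $c_2>0$ with the following property for large $n$ and every fixed $\rho'$. With probability at least $1/2$, the matrix above has at most $3\eta n$ eigenvalues in $[-c_2,c_2]$, and $\Gamma$ has operator norm at most $3\sqrt n$.

*All $\rho'$ at once.* By Gaussian isoperimetry, except with probability $n^{-2n}$, the matrix $\Gamma$ is within Frobenius distance $2\sqrt{n\log n}$ of a matrix with these two properties. This bound survives the union over $\rho'$.

A matrix of that Frobenius norm is the sum of one of rank $o(n)$ and one of operator norm $o(\sqrt n)$. So w.h.p. every $\rho'$ gives at most $4\eta n$ eigenvalues in $[-c_2/2,c_2/2]$. Returning from $\rho'$ to $\rho$ adds a perturbation of rank at most $\eta n$ and one of norm $O(1/n)$. Finally, all singular values of $\Gamma$ are of order $\sqrt n$, so passing to an orthonormal basis of $\ker B$ changes the eigenvalues by bounded factors. ∎

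#### 3.2.3 Strict solutions

Suppose that (19) has no strict solution. Consider the points $(B\operatorname{diag}Z,\ s\cdot\operatorname{diag}Z+a)$, where $a>0$, $BZ=0$, and $Z$ is positive definite on $\ker B$. They form a convex cone that misses the origin. Separation gives a unit vector $(\lambda,\tau)$ with $\tau\ge0$ such that $\rho=B^T\lambda+\tau s$ satisfies
$$\operatorname{diag}(\rho)\succeq0\quad\text{on }\ker B .$$
Choose it as a function of $B$ alone.

Apply Lemma 3 with $\eta=(\alpha'-\alpha)/12$. The eigenvectors with eigenvalue at most $c_1$ span a space $L\subset\ker B$ of dimension at most $(\alpha'-\alpha)n/2$. The appended rows are independent of $L$. W.h.p. their operator norm is at most $C\sqrt n$ and their least singular value on $L$ is at least $c\sqrt n$.

Every $x\in\ker B^+$ therefore satisfies $|x_L|\le C'|x-x_L|$, where $x_L$ is its projection onto $L$. Since no eigenvalue is negative, $\operatorname{diag}(\rho)\succeq c_3I$ on $\ker B^+$ for a constant $c_3>0$.

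Test this against the pair in (22), with $B^+U=0$:
$$c_3-o(1)\le\langle\rho,\operatorname{diag}Z\rangle=\frac{\lambda\cdot Bw}{n}+\tau\,\mathbb E_nsw+o(1)\le o(1).$$
This is impossible, so w.h.p. a strict solution exists. We collect Sections 3.1 and 3.2 in the following theorem.

**Theorem 2** (Phase transition of the binary SDP). *Let $A$ have i.i.d. standard normal entries and let $\tilde x$ be a fixed binary vector with $k$ ones. Assume $m/n\to\alpha\in(0,1)$ and $k/n\to\beta\in(0,1)$. Let $\alpha_{sdp}(\beta)$ be given by (4).*

1. *If $\alpha>\alpha_{sdp}(\beta)$, then w.h.p. (2) recovers $\tilde x$.*
2. *If $\alpha<\alpha_{sdp}(\beta)$, then w.h.p. the value of (2) is less than $k$, so recovery fails.*

### 3.3 Balanced vectors

Let $\beta=1/2$. Variables independent of $s$ then satisfy the constraint $\mathbb Es|z|^2\le0$ automatically. For a standard normal vector $g$, put
$$N_\alpha(x)=|\mathbb Exg|^2-\alpha\mathbb Ex^2,\qquad F_\alpha(\sigma)=(\mathbb E\sigma)^2/\alpha-\mathbb E\sigma^2 .$$
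We have $\mathcal V(\alpha,1/2)=0$ as soon as there are scalar variables $z$, $\sigma\ge0$ and $0\ne w\in L^2$ with
$$w=z^2+\sigma^2,\qquad N_\alpha\ge0\text{ on }\operatorname{span}(w,z),\qquad F_\alpha(\sigma)\ge0. \tag{23}$$

Indeed, scale so that $\mathbb Ew=1$. Append fresh standard normals $\xi_1,\dots,\xi_l$ to $g$, and let $v=(z,\sigma\xi/\sqrt l,w)$. Then $M=\mathbb Evg^T$ and $Q=\mathbb Evv^T$ satisfy $MM^T\succeq\alpha Q$. So $\sqrt\alpha Q^{1/2}=MO^T$ for a contraction $O$. Replacing $g$ by $Og+(I-OO^T)^{1/2}g'$, with $g'$ fresh, makes (3) vanish. Finally, $z^2+\sigma^2|\xi|^2/l\to w$ in $L^2$, and (8) applies.

The rotation symmetric ansatz keeps the mean as the only distinguished direction. This is the choice $z=w$ in (23), and it gives the lower bound
$$\alpha_{sym}=\sup_{0\le w\le1}\min\Big\{\frac{(\mathbb Egw)_+^2}{\mathbb Ew^2},\ \frac{(\mathbb E\sigma)^2}{\mathbb E\sigma^2}\Big\},\qquad\sigma=\sqrt{w-w^2}\not\equiv0, \tag{24}$$
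where $g$ is scalar.

By scaling and truncation, the supremum is unchanged if we allow all pairs $(w,\varepsilon)$ with $\varepsilon\ge0$, $0\le w\in L^2$, $\varepsilon w\le1$ and $\sigma^2=w-\varepsilon w^2$. Take $\varepsilon=0$ and $w=g_++0.075^2\,\mathbf 1_{g\le0}$. Since $\mathbb E\sqrt{g_+}=2^{1/4}\Gamma(3/4)/(2\sqrt\pi)$, the two ratios are $0.4955\ldots$ and $0.5008\ldots$. Hence $\alpha_{sym}>0.495$.

#### 3.3.1 Comparison with the binary $\ell_1$

Section 3.2.1 showed that $\alpha_{sdp}\le1/2$. Suppose that equality holds. Then some sequence admissible in (4) has $D_{1/2,0}\to0$. By (21) and near equality in the Cauchy–Schwarz inequality, $|z|^2-\sqrt{2\pi}\,\gamma_+\to0$ in $L^2$. The other rows of (3) give $\sum_a|\mathbb Ez_ag|^2\ge1/2-o(1)$.

For a function $\kappa=\kappa(\gamma)$ bounded between positive constants, Cauchy–Schwarz gives
$$|\mathbb Ez_ag|^2\le\max\{\mathbb E\kappa,\mathbb E\kappa\gamma^2\}\,\mathbb E[z_a^2/\kappa].$$
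Summing over $a$ and passing to the limit,
$$\tfrac12\le\max\{\mathbb E\kappa,\mathbb E\kappa\gamma^2\}\,\sqrt{2\pi}\,\mathbb E[\gamma_+/\kappa].$$

Choose a bounded $\psi(\gamma)$, supported on $\gamma>0$, with $\mathbb E\psi=\mathbb E\psi\gamma^2=0<\mathbb E\psi\gamma$. Let $\kappa$ decrease to $(1+\eta\psi)\mathbf 1_{\gamma>0}$. For small $\eta>0$ the right side tends to a number below $1/2$, a contradiction. Hence $\alpha_{sdp}(1/2)<1/2$.

#### 3.3.2 Comparison with the symmetric ansatz

Write $\alpha=\alpha_{sym}$, so $\alpha<1/2$. We find an optimizer of (24) and then improve on it within (23).

*Existence.* Normalize a maximizing sequence by $\mathbb Ew=1$, so that $\varepsilon\le1$. As after (21), $\|w\|$ is bounded. Pass to a limit in law. The quantities $\mathbb Ew$, $\mathbb Egw$, $\mathbb E\sigma$ and $\mathbb E\sigma^2$ converge, and $\mathbb Ew^2$ can only drop.

If $\sigma\equiv0$ in the limit, then $w$ is a multiple of an indicator. Let $\phi$ be the normal density. The first ratio in (24) is then at most
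$$\sup_t\frac{\phi(t)^2}{\mathbb P(g>t)}\le\sup_{t\ge0}\phi(t)(t+0.8)<0.47,$$
which is impossible. So the limit $(w,\varepsilon)$ is an optimizer.

*Optimality conditions.* There is no admissible family $w_\eta\to w$ in $L^2$ such that, as $\eta\downarrow0$,
$$\mathbb Egw_\eta-\sqrt\alpha\|w_\eta\|\ge-o(\eta)\quad\text{and}\quad F_\alpha(\sigma_\eta)\ge c\eta,\qquad c>0. \tag{25}$$
To see this, take a small multiple of a truncation of $g_+$ whose first ratio exceeds $\alpha$, and mix it into $w_\eta$ with weight $c'\eta$. By concavity, the first expression in (25) becomes positive and $F_\alpha$ drops by at most $Cc'\eta$. For small $c'$, both ratios would then exceed $\alpha$.

The constant family shows that $F_\alpha(\sigma)=0$. Moving $w$ inward by $\eta^2$ on $\{\sigma=0\}$ shows that $\sigma>0$ almost surely. Put
$$\nu=(\mathbb Egw)\,g-\alpha w,\qquad\rho=\frac{\mathbb E\sigma}{\alpha\sigma}-1 .$$
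Neither vanishes identically.

Call a bounded variable a *test function* if it is supported on some set $S_l=\{\sigma\ge1/l,\ w\le l\}$. Along a test function $\psi$, the derivative of $N_\alpha$ at $w$ is $2\mathbb E\nu\psi$. The derivative of $F_\alpha$ when $\sigma^2$ moves along $\psi$ is $\mathbb E\rho\psi$. Since (25) is impossible, $\mathbb E\nu\psi=0$ implies $\mathbb E\rho(1-2\varepsilon w)\psi=0$. Hence, for a constant $a$,
$$\rho\,(1-2\varepsilon w)=a\nu. \tag{26}$$

*A second direction.* Fix $S=S_l$ with $\frac2\pi\mathbb P(S)>\frac12$, and append a fresh standard normal $g'$ to $g$. For a test function $\psi_0$ with $\mathbb E\nu\psi_0=0$, put $\psi=\psi_0+b\,\mathbf 1_S\operatorname{sign}(g')$. Then $\psi$ is orthogonal to $w$ for the form $N_\alpha$, and
$$N_\alpha(\psi)=N_\alpha(\psi_0)+b^2\,\mathbb P(S)\big(\tfrac2\pi\mathbb P(S)-\alpha\big).$$
Choose $b$ so that this is positive. Take $z=\sqrt\varepsilon\,w+\eta\psi$ and
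$$\tilde\sigma^2=w-z^2=\sigma^2-2\eta\sqrt\varepsilon\,w\psi-\eta^2\psi^2 .$$
We show that $F_\alpha(\tilde\sigma)>0$ for a suitable $\psi$ and small $\eta>0$.

Suppose first that $\varepsilon>0$. If $\rho w=a'\nu$, then $a'\ne0$, and (26) forces $w$ to take at most three values. Then $\nu$, and hence $g$, would take finitely many values. So $\rho w$ is not a multiple of $\nu$, and we can choose $\psi_0$ with $\mathbb E\rho w\psi_0<0$. This increases $F_\alpha$ to first order in $\eta$.

Suppose next that $\varepsilon=0$. Then $\mathbb E\rho w=F_\alpha(\sigma)=0$, the variable $\rho$ is strictly decreasing in $w$, and $w$ is not constant. Hence $\mathbb E\rho w^2<0$. Take $\psi_0=w\mathbf 1_{S_j}$, corrected by a multiple of a fixed test function so that $\mathbb E\nu\psi_0=0$. By (26), $\rho=a\nu$ with $a\ne0$, so $N_\alpha(w)=\mathbb E\nu w=0$. As $j\to\infty$, the correction and $N_\alpha(\psi_0)$ therefore tend to zero, and we may let $b\to0$. For large $j$ we get $\mathbb E\rho\psi^2<0$. Thus $F_\alpha(\tilde\sigma)=-\eta^2\mathbb E\rho\psi^2+O(\eta^4)>0$.

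Finally, choose a test function $\psi_1$ with $\mathbb E\nu\psi_1>0$. Replace $w$ by $w+\eta'\psi_1$, also inside $z$. For sufficiently small $\eta'>0$, the form $N_\alpha$ is positive definite on the span of the new $w$ and $\psi$, while $w-z^2$ stays nonnegative and $F_\alpha$ stays positive. So (23) holds for some number larger than $\alpha$. We have proved the following.

**Theorem 3** (Balanced binary vectors). *With $\alpha_{sym}$ as in (24),*
$$0.495<\alpha_{sym}<\alpha_{sdp}(1/2)<\tfrac12 .$$

## 4 Conclusion

We showed that a matrix form of Gordon's bound is exact for the Gaussian semidefinite programs (5) under (H). This determines the phase transition of the binary SDP and the limiting value of the semidefinite detector. For balanced vectors, the SDP saves a positive fraction of the equations needed by the binary $\ell_1$, though less than one percent. Its transition is not given by the rotation symmetric formula.

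Formulas (4) and (6) range over unbounded dimension, and we have not evaluated them numerically. We do not know whether a bounded number of distinguished directions, together with a symmetric remainder, always suffices. The behavior exactly at $\alpha_{sdp}(\beta)$ and the bit error rate of the detector are not determined here.
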